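# Streaming Prediction for Tree Markov Random Fields by Greedy Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herbster, Pasteris and Vitale showed that, in a binary Markov random field on a tree $T$, one can add a label, delete a label or compute a marginal with $\mathcal{O}(\chi^*(T))$ arithmetic operations. Here $\chi^*(T)$ is the least height of a decomposition tree of $T$. We give a short proof of this guarantee through a simpler algorithm. The key fact is that greedy rake-and-compress contraction stops within $\chi^*(T)$ rounds. The proof needs no optimal decomposition, no conversion to a decomposition with small boundaries, and no downward message passing.

## 1 Introduction

We study the streaming model of [1]. A Markov random field (MRF) $P$ on the labelings $u\in\{-1,1\}^{V(T)}$ of an $n$-vertex tree $T$ is known in advance, and pairs $(v_t,y_t)$ arrive one at a time. If $y_t\in\{-1,1\}$, it becomes the observed label of $v_t$, overwriting any earlier one. If $y_t=\emptyset$, the observation at $v_t$ is erased. Let $\mathcal D_t$ be the event that $u$ agrees with the observations in force at time $t$. A prediction at a vertex $v$ must return

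$$\rho_a(v)=P(u_v=a,\ \mathcal D_t),\qquad a\in\{-1,1\},$$

from which the conditional marginal follows by normalisation.

Running belief propagation afresh costs $\Theta(n)$ per prediction. The main result of [1], its Theorem 5, lowers this to $\mathcal O(\chi^*(T))$, where $\chi^*$ is the decomposition potential recalled in Section 2.2. That argument has three parts.

1. Any decomposition can be converted, at most doubling its height, into one whose pieces have at most two boundary vertices.
2. An optimal decomposition of this kind is found by dynamic programming.
3. Several families of weights are passed up and down the decomposition, with cases depending on the boundary of each piece.

We obtain the same outputs and the same worst-case bound with a different algorithm. It contracts $T$ greedily and never consults $\chi^*$. A doubling invariant, Lemma 4, shows that the contraction is nevertheless short enough, and this replaces the first two parts. The third part shrinks to two rules for $2\times2$ matrices, because a prediction is just an update that is then undone. The same invariant gives linear initialisation time.

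**Related work.** The later paper [2] finds an optimal decomposition in linear time and still builds its algorithm on it. Proofs of the height-doubling conversion, in the language of search trees on trees, appear in [3, 4].

Rake and compress are due to Miller and Reif [5]. The algorithm closest to ours is that of Delcher, Grove, Kasif and Pearl [6], who store a sequence of contracted trees and change one matrix per tree in an update. They make the tree binary, use separate recurrences for queries, and obtain $\mathcal O(\log n)$ time; see also [7]. The UFO trees of [8] absorb all the leaves at a node at once, as we do, and are shown to have height $\mathcal O(\min\{\log n,\operatorname{diam}T\})$. These bounds can be exponentially larger than $\chi^*(T)$, as an example in [1] shows.

We borrow three further ideas. Computing probabilities by setting evidence indicators in one fixed expression is standard; see Darwiche [9]. Refreshing a long product by division is done in [1], and counting its zero factors separately is folklore. Lemma 3 is the usual lower-bound argument for treedepth, or vertex ranking. Our contribution is the invariant that connects this lower bound to greedy contraction, which we have not seen elsewhere.

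## 2 Contracting a tree

Section 2.2 gives a simple certificate that $\chi^*(T)$ is large. Section 2.3 shows that a contraction lasting many rounds produces such a certificate.

### 2.1 Preliminaries

We assume $n\ge3$, since smaller trees can be handled in constant time by enumeration. A *subtree* is a nonempty connected subgraph. The *interior* $\operatorname{int}(S)$ of a tree $S$ is its set of vertices of degree at least two. In a rooted tree, ${\uparrow}x$ denotes the parent of $x$, and a *leaf* is a node without children. As in [1], each arithmetic operation, including division, has unit cost.

### 2.2 A lower bound on the $*$-decomposition potential

For $v\in\operatorname{int}(S)$, the *split* $\Omega(S,v)$ consists of the components of $S-v$, each with $v$ attached again. A decomposition splits $S$, then splits the resulting pieces, and continues until only single edges remain. The least height of a decomposition is therefore given by the following recursion.

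**Definition 1** ([1]). *The $*$-decomposition potential of a single edge is $0$. For a tree $S$ with at least three vertices it is*

$$\chi^*(S)=1+\min_{v\in\operatorname{int}(S)}\ \max_{R\in\Omega(S,v)}\chi^*(R).$$

**Definition 2.** *Every tree is **$0$-heavy**. A tree is **$(k+1)$-heavy** if it contains two vertex-disjoint $k$-heavy subtrees.*

A $k$-heavy tree has at least $2^k$ vertices, and any tree containing it is also $k$-heavy.

**Lemma 3.** *If $S$ is $k$-heavy and has at least three vertices, then $\chi^*(S)\ge k$.*

*Proof.* We use induction on $k$, the cases $k\le1$ being immediate. Let $k\ge2$ and $v\in\operatorname{int}(S)$. One of the two disjoint $(k-1)$-heavy subtrees of $S$ avoids $v$, so it lies in a single piece $R\in\Omega(S,v)$. Thus $R$ is $(k-1)$-heavy. It also contains $v$, so it has at least $2^{k-1}+1\ge3$ vertices. By induction $\chi^*(R)\ge k-1$. As $v$ was arbitrary, $\chi^*(S)\ge k$. □

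### 2.3 Computing a greedy contraction

Root $T$ at any vertex $r$. We repeatedly merge adjacent nodes, so the nodes of the current rooted tree are always disjoint subtrees of $T$ that cover $V(T)$. While more than one node remains, we perform a *round* of two steps.

- **Rake.** Simultaneously merge every leaf into its parent.
- **Compress.** Scan the nodes, parents before children. Whenever the scanned node is unpaired and has exactly one child, pair it with that child. Then merge each pair.

The pairs are disjoint, and every node with exactly one child belongs to a pair. Let $m$ be the number of rounds, and let $T=U_0,U_1,\dots,U_{2m}$ be the trees produced by the successive steps.

**Lemma 4.** *After $k$ rounds, every node with at most one child is $k$-heavy.*

*Proof.* This is trivial for $k=0$. Assume it holds after $k$ rounds, and consider the next round. After the rake, each node consists of an old non-leaf $x$ together with the leaf children of $x$. Two facts hold at this point.

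(a) *Every node with exactly one child is $k$-heavy.* If $x$ absorbed a leaf, that leaf was $k$-heavy. Otherwise $x$ already had exactly one child, and was itself $k$-heavy.

(b) *Every leaf is $(k+1)$-heavy.* Here $x$ absorbed all its children, which were leaves and hence $k$-heavy. If there were at least two, we are done. If there was only one, then $x$ was $k$-heavy too, and we use $x$ and that child.

Now compress. A merged pair has as many children as its lower member had, and an unpaired node keeps its number of children. So each resulting leaf contains a leaf from (b), and is $(k+1)$-heavy. Each resulting node with exactly one child is a merged pair, since no node with one child was left unpaired. Both its members had exactly one child, so by (a) it is $(k+1)$-heavy. □

**Corollary 5.** *We have $m\le\chi^*(T)$. The trees $U_0,\dots,U_{2m}$ have $\mathcal O(n)$ nodes in total and can be built in $\mathcal O(n)$ time.*

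*Proof.* The only node of $U_{2m}$ is the whole of $T$. It is $m$-heavy by Lemma 4, so $m\le\chi^*(T)$ by Lemma 3.

In a rooted tree the average number of children is below one, so at least half the nodes have at most one child. In $U_{2k}$ these nodes are disjoint and contain at least $2^k$ vertices each. Hence $U_{2k}$, and the smaller tree that follows it, have at most $2n/2^k$ nodes each. These bounds sum to $\mathcal O(n)$. Each step takes time linear in the size of the current tree, as we record only the new tree and a pointer from each old node to the new node containing it. □

## 3 Streaming prediction and update via contraction

We now use the trees $U_i$ to maintain a single number, the probability of the current observations.

### 3.1 Probabilistic preliminaries

**Definition 6.** *A probability measure $P$ on $\{-1,1\}^{V(T)}$ is an **MRF** on $T$ if, for every vertex $v$, the labelings of the components of $T-v$ are independent given $u_v$.*

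Zero probabilities are allowed.¹ We permit observations and predictions at every vertex, which includes the two-level trees of [1] with their hidden and observable vertices.

Put $P_v(a,b)=P(u_v=b\mid u_{{\uparrow}v}=a)$, taken to be $0$ if the condition has probability zero. At the root put $P_r(a,b)=P(u_r=b)$. In every rooted tree, we give the missing parent of the root the fixed label $1$. If the vertices are listed with parents first, the parent of a vertex separates it from all other earlier vertices. The chain rule therefore gives

$$P(u)=\prod_{v\in V(T)}P_v(u_{{\uparrow}v},u_v).\tag{1}$$

> ¹ The definition in [1] is worded in terms of the local Markov property, which is equivalent for strictly positive measures [10, Section 3.2]. When zeros occur, the local property alone is too weak for the theorem of [1]. Take a path of three hidden vertices, each with an observable copy of its label. Every law on the hidden labels then has the local property. The uniform law, and the uniform law conditioned on $u_1u_2u_3=1$, have the same edge marginals, and the algorithm of [1] reads nothing more. Yet they give different predictions after two observations.

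### 3.2 The algorithm

Suppose each node $x$ of a rooted tree $U$ carries a $2\times2$ matrix $F_x$, with rows and columns indexed by labels. Define

$$Z(U)=\sum_{u\in\{-1,1\}^{V(U)}}\ \prod_{x\in V(U)}F_x(u_{{\uparrow}x},u_x).$$

Given matrices on $U_0=T$, we assign matrices to $U_1,\dots,U_{2m}$ in turn. When a rake merges $x$ with its set $L$ of leaf children, the new node $x'$ receives

$$F_{x'}(a,b)=F_x(a,b)\prod_{c\in L}\big(F_c(b,-1)+F_c(b,1)\big).\tag{2}$$

When a compress merges $x$ with its only child $c$, the new node $x'$ receives the matrix product

$$F_{x'}=F_xF_c.\tag{3}$$

A node that is not merged passes a copy of its matrix to the next tree.

**Lemma 7.** *If $z$ is the only node of $U_{2m}$, then $Z(T)=F_z(1,-1)+F_z(1,1)$.*

*Proof.* The right side is $Z(U_{2m})$, so it suffices to show that each step preserves $Z$.

In a rake, the label of a leaf occurs only in that leaf's own factor. Summing out these labels gives (2), with $x'$ taking the label of $x$.

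In a compress, the label of the upper member of a pair $(x,c)$ occurs only in $F_x(u_{{\uparrow}x},u_x)F_c(u_x,u_c)$. Summing it out gives (3), with $x'$ taking the label of $c$. Distinct pairs involve disjoint sets of factors, so all these sums can be taken together. □

For a matrix $M$ and a label $y$, let $M|_y$ be $M$ with column $-y$ set to zero, and let $M|_\emptyset=M$. Figure 1 gives the whole algorithm.

---

**Initialisation:** Build $U_0,\dots,U_{2m}$. Put $F_v\leftarrow P_v$ for all $v\in V(T)$, and compute the other matrices by (2) and (3).

**Set**$(v,M)$**:**

1. $F_v\leftarrow M$.
2. For $i=1,\dots,2m$, refresh the matrix of the node of $U_i$ that contains $v$.
3. Return $F_z(1,-1)+F_z(1,1)$.

**Update** with $(v,y)$, where $y\in\{-1,1,\emptyset\}$**:** Call Set$(v,P_v|_y)$.

**Prediction** of $\rho_a(v)$**:** $M\leftarrow F_v$; $\ \rho\leftarrow$ Set$(v,M|_a)$; $\ $ Set$(v,M)$; $\ $ output $\rho$.

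*Figure 1: Streaming inference on the contracted trees.*

---

**Theorem 8.** *Let $P$ be an MRF, given by its edge marginals, on a tree $T$ with $n\ge3$ vertices. At any time $t$, for any vertex $v$ and label $a$, the algorithm of Figure 1 computes $\rho_a(v)=P(u_v=a,\mathcal D_t)$. Whenever $P(\mathcal D_t)>0$, it thus yields*

$$P(u_v=a\mid\mathcal D_t)=\rho_a(v)\Big/\sum_b\rho_b(v).$$

*With unit-cost arithmetic, each prediction, update and deletion takes $\mathcal O(\chi^*(T))$ time in the worst case. Initialisation time and memory are $\mathcal O(n)$.*

*Proof.* **Correctness.** For $i\ge1$, the matrix of a node of $U_i$ depends only on the matrices of the nodes of $U_{i-1}$ that it contains. A change to $F_v$ therefore affects only the nodes containing $v$. So Set keeps all matrices consistent with (2) and (3), and by Lemma 7 it returns $Z(T)$.

Replacing $F_v$ by $F_v|_y$, for a label $y$, removes from the sum $Z(T)$ exactly the terms with $u_v\ne y$. By (1), at time $t$ this sum consists of the terms $P(u)$ with $u\in\mathcal D_t$. A prediction also removes the terms with $u_v\ne a$, and so reads $P(u_v=a,\mathcal D_t)$. It then restores the previous matrices.

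**Time.** Refreshing a copied matrix, or one given by (3), takes constant time. For the product over $L$ in (2), we store for each $b$ the number of zero factors and the product of the nonzero factors. These two numbers determine its value. A call to Set changes the matrix of at most one member of $L$. We remove the old factor by a decrement or a division, and insert the new one by an increment or a multiplication. Hence (2) is also refreshed in constant time, however large $L$ is.

Each operation makes at most two calls to Set. Each call follows $2m$ pointers and performs $2m$ refreshes, and $m\le\chi^*(T)$ by Corollary 5. Initialisation time and memory are linear in the total number of nodes, which is $\mathcal O(n)$ by the same corollary. □
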